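\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\fillBox}{\hfill$\Box$}
\newcommand{\BL}{\mathit{BL}}
\newcommand{\TBL}{T_{\BL}}
\newcommand{\wand}{\mathbin{-\mkern-5mu*}}
\newcommand{\sT}{\mathsf{T}\,}
\newcommand{\sF}{\mathsf{F}\,}
\newcommand{\sS}{\mathsf{S}\,}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\comb}{comb}
\DeclareMathOperator{\bush}{bush}

\title{Bifurcation Logic: Short Proofs of Corrected Completeness\\
and of Wand-Free Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

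\begin{abstract}
We give a short, self-contained proof of a corrected form of the soundness and
completeness theorem of Galmiche, Lang, M\'ery, and Pym for their tableaux
calculus for Bifurcation Logic. A correction is necessary, because a formula
containing the multiplicative implication $\wand$ can be valid on their rooted
frames and still be unprovable. The unchanged calculus is sound and complete
when frames are not required to have a root. One additional rule makes it sound
and complete for rooted frames, and $\wand$-free formulae do not need that rule.
The proof treats the ten logical rules as two schemata and takes worlds to be
sets of labels ordered by inclusion. We also prove directly that, for a finite
set of $\wand$-free formulae, every tree model has an equivalent finite
representation, so that $\wand$-free validity on trees is decidable. These
representations need limit worlds as well as backlinks.
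\end{abstract}

\section{Introduction}\label{sec:intro}

We give a short proof, in a corrected form, of soundness and completeness for
the labelled tableaux calculus $\TBL$ of Bifurcation Logic, $\BL$. Both the
logic and the calculus are due to Galmiche, Lang, M\'ery, and Pym \cite{GLMP}.
In $\BL$, a single tree order interprets a modality $\Box$, a separating
conjunction $*$, and an implication $\wand$. We also give a direct proof of the
other result of that paper, the decidability of the $\wand$-free fragment.

The correction concerns the root. The frames of \cite{GLMP} have a least world,
but no rule of $\TBL$ reflects this, and the countermodel of
\cite[Lemma~24]{GLMP} need not have one. The completeness theorem as printed
\cite[Theorem~26]{GLMP} is in fact false (Proposition~\ref{prop:root}), so it
cannot be proved verbatim. It can be repaired either in the semantics or in the
calculus, and one argument gives both repairs:
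\begin{itemize}
\item[--] for all formulae, the unchanged calculus is sound and complete if
frames are not required to be rooted;
\item[--] for all formulae, the calculus with one additional rule is sound and
complete for the unchanged, rooted frames;
\item[--] for $\wand$-free formulae, the theorem holds exactly as printed.
\end{itemize}
The same argument covers the lax variant of $\BL$.

Like the proof in \cite{GLMP}, ours builds a countermodel from a set closed
under the rules. It is shorter for three reasons. First, the five connectives
have satisfaction clauses of one shape, so the ten logical rules are instances
of two schemata. Soundness and model existence each have two logical cases, and
no list of fifteen saturation conditions is needed. Second, we interpret a label
by the set of labels below it, and order these sets by inclusion. There is then
no quotient to form, and nothing to check for well-definedness or antisymmetry.
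The order conditions used by the rules hold in this model exactly when they have
been recorded, so persistence of separation is just a rule of the calculus. This
replaces \cite[Lemmas~22 and~23]{GLMP} by a few lines. Third, a single chain of
finite irrefutable sets replaces the fairly expanded infinite tableau.

These devices are classical. Uniform notation and consistency properties go back
to Smullyan \cite{Smullyan}; see Fitting \cite{Fitting} for modal logics. Our
inductive treatment of refutable sets follows Brown and Smolka \cite{BS}. Negri
\cite{Negri} and Schmidt and Tishkovsky \cite{ST} obtain labelled rules
systematically from satisfaction clauses. The representation of an order by
principal down-sets is folklore.

Decidability is derived in \cite{GLMP} from finite models with backlinks. That
argument also needs repair, since some $\wand$-free formulae can be true at a
world only if some world has infinitely many predecessors
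(Example~\ref{ex:limit}). We instead generate models by three operations and
compute a finite invariant of each, in the manner of L\"auchli and Leonard's
treatment of linear orders \cite{LL}. Decidability, even with $\wand$, can also
be deduced from the much deeper theorem of Gurevich and Shelah \cite{GS} that the
theory of trees with unary predicates and quantification over nodes and branches
is decidable. Our proofs use neither that theorem nor any result of \cite{GLMP}.

In Sections~\ref{sec:logic} and~\ref{sec:tableaux}, we recall the logic and put
the calculus in uniform notation. In Section~\ref{sec:sc}, we prove soundness
and completeness. In Section~\ref{sec:dec}, which depends only on
Section~\ref{sec:logic}, we treat finite representations and decidability. We
leave open whether there is a similarly elementary decision procedure in the
presence of $\wand$, and we do not consider decidability for lax $\BL$.

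\section{Bifurcation Logic}\label{sec:logic}

\begin{definition}[Language]
Formulae are built from the letters $p$ of a countable set $P$ by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \Box\phi
\mid \phi*\phi \mid \phi\wand\phi .
\]
We use $\vee$, $\to$, $\Diamond$, $\top$, and $\bot$ as the usual abbreviations.
\fillBox
\end{definition}

\begin{definition}[Forest, tree]
In a partial order $(W,\le)$, write $u\perp v$, and call $u,v$ \emph{separated},
if they are incomparable. Write $R(w,u,v)$ if $w\le u$, $w\le v$, and
$u\perp v$. The \emph{cone} of $w$ is $\up w=\{u\mid w\le u\}$. A \emph{forest}
is a partial order in which separation is persistent:
\begin{equation}\tag{P}
u\perp v \text{ and } u\le u' \text{ imply } u'\perp v .
\end{equation}
Equivalently, the predecessors of each element form a chain. A \emph{tree} is a
forest with a least element, its \emph{root}. No well-foundedness is assumed.
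\fillBox
\end{definition}

\begin{definition}[Model]\label{def:model}
A \emph{model} is a non-empty forest of \emph{worlds} with a valuation
$V:W\to\wp(P)$. It is a \emph{tree model} if it has a root. Satisfaction is
classical for $\neg$ and $\wedge$, and
\[
\begin{array}{lcl}
w\Vdash p &\text{iff}& p\in V(w),\\
w\Vdash\Box\phi &\text{iff}& u\Vdash\phi \text{ for all } u\ge w,\\
w\Vdash\phi*\psi &\text{iff}& u\Vdash\phi \text{ and } v\Vdash\psi
   \text{ for some } u,v \text{ with } R(w,u,v),\\
w\Vdash\phi\wand\psi &\text{iff}& u\Vdash\phi \text{ implies } v\Vdash\psi
   \text{ for all } u,v \text{ with } R(v,w,u).
\end{array}
\]
A formula is \emph{valid} if it is true at every world of every tree model, and
\emph{forest-valid} if it is true at every world of every model. \fillBox
\end{definition}

Tree models and validity are the models and validity of \cite{GLMP}. Only the
clause for $\wand$ looks downwards, so a $\wand$-free formula keeps its truth
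value at $w$ when the model is restricted to the tree $\up w$. Hence
\begin{equation}\label{eq:cone}
\text{a $\wand$-free formula is valid iff it is forest-valid.}
\end{equation}
\emph{Lax} $\BL$ is obtained by omitting (P) from these definitions.

\section{The Tableaux Calculus $\TBL$}\label{sec:tableaux}

Fix a countably infinite set of \emph{labels}. A \emph{statement} is a
\emph{signed formula} $\sS\phi:x$ or a \emph{constraint} $\sS x\prec y$, where
$\mathsf S\in\{\mathsf T,\mathsf F\}$ and $x,y$ are labels. We write
$\bar\alpha$ for the statement $\alpha$ with its sign reversed. Two sets of
constraints have abbreviations:
\[
\sT x\parallel y \ \text{ for }\ \sF x\prec y,\ \sF y\prec x;
\qquad
\sT x\prec y\parallel z \ \text{ for }\
\sT x\prec y,\ \sT x\prec z,\ \sT y\parallel z .
\]
A rule has finitely many premises and $k\ge0$ \emph{alternatives}, each a finite
set of statements. The logical rules are read off the following table, in which
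$y$ and $z$ are placeholders.
\[
\begin{array}{l|l|l}
\text{head }\alpha & \text{guard }G & \text{body }B\\ \hline
\sT\neg\phi:x        & \emptyset               & \sF\phi:x\\
\sT\phi\wedge\psi:x  & \emptyset               & \sT\phi:x,\ \ \sT\psi:x\\
\sF\Box\phi:x        & \sT x\prec y            & \sF\phi:y\\
\sT\phi*\psi:x       & \sT x\prec y\parallel z & \sT\phi:y,\ \ \sT\psi:z\\
\sF\phi\wand\psi:x   & \sT z\prec x\parallel y & \sT\phi:y,\ \ \sF\psi:z
\end{array}
\]
Each row, with $B=\{\beta_1,\dots,\beta_k\}$, gives two rules:
\[
\frac{\alpha}{G,\ B}\ (\exists)
\qquad\qquad
\frac{\bar\alpha,\ G}{\bar\beta_1\mid\dots\mid\bar\beta_k}\ (\forall).
\]
The placeholders are filled by distinct fresh labels in $(\exists)$, and by
arbitrary labels in $(\forall)$. The other rules are
\begin{gather*}
\frac{\sS\phi:x}{\sT x\prec x}\ (\mathrm{Refl})\qquad
\frac{\sT x\prec y,\ \ \sT y\prec z}{\sT x\prec z}\ (\mathrm{Tran})\qquad
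\frac{\sS\phi:x,\ \ \sT x\prec y,\ \ \sT y\prec x}{\sS\phi:y}\ (\mathrm{Eq})
\\[1ex]
\frac{\sS\phi:x,\ \ \mathsf S'\,\psi:y}
     {\sT x\prec y\ \mid\ \sT y\prec x\ \mid\ \sT x\parallel y}\ (\mathrm{CD})
\qquad
\frac{\sT x\parallel y,\ \ \sT x\prec z}{\sT z\parallel y}\ (\mathrm{Pers})
\qquad
\frac{\gamma,\ \ \bar\gamma}{\times}\ (\mathrm{Cl}).
\end{gather*}
The closure rule (Cl), in which $\gamma$ is any statement, has no alternatives.

This is the calculus $\TBL$ of \cite[Figure~5]{GLMP}; the further rules displayed
there are derivable or only unfold abbreviations. The two signs in (CD) are
independent, as they are in the use of that rule in \cite[Lemma~23]{GLMP}. To
capture the root, we reserve a label $r$, never used as a fresh label, and let
$\TBL^r$ be $\TBL$ together with
\[
\frac{\sS\phi:x}{\sT r\prec x,\ \ \sT\top:r}\ (\mathrm{Root}).
\]
For lax $\BL$, omit (Pers) from either calculus.

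\begin{definition}[Proof]\label{def:proof}
A rule instance \emph{applies} to a finite set $\Gamma$ of statements if its
premises are in $\Gamma$ and its fresh labels do not occur in $\Gamma$.
Inductively, $\Gamma$ is \emph{refutable} if some instance applies to $\Gamma$
and $\Gamma\cup\Delta$ is refutable for each of its alternatives $\Delta$. In
other words, a branch consisting of $\Gamma$ can be expanded to a closed tableau.
We write $\vdash\phi$ if $\{\sF\phi:x\}$ is refutable in $\TBL$ for some label
$x\ne r$, and $\vdash_r\phi$ if the same holds in $\TBL^r$. \fillBox
\end{definition}

\section{Soundness and Completeness}\label{sec:sc}

We treat $\TBL$ and $\TBL^r$ together. Everything in this section also holds for
lax $\BL$: ignore the mentions of (P) and (Pers).

\begin{definition}[Realization]
Let $\rho$ map labels to the worlds of a model. Under $\rho$, the statement
$\sT\phi:x$ is \emph{true} if $\rho(x)\Vdash\phi$, the statement $\sT x\prec y$
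is true if $\rho(x)\le\rho(y)$, and reversing the sign reverses the truth value.
The map $\rho$ \emph{realizes} a set if it makes all its members true. \fillBox
\end{definition}

The clauses for the five connectives in Definition~\ref{def:model} now say the
same thing:
\begin{equation}\tag{$\star$}
\text{a head is true iff some choice of worlds for $y,z$ makes its guard and
body true.}
\end{equation}

\begin{theorem}[Soundness]\label{thm:sound}
If $\vdash\phi$, then $\phi$ is forest-valid, and hence valid. If
$\vdash_r\phi$, then $\phi$ is valid.
\end{theorem}

\begin{proof}
For $\TBL^r$, consider only tree models and maps that send $r$ to the root.
Suppose that $\rho$ realizes $\Gamma$ and that a rule applies to $\Gamma$. We
claim that $\Gamma\cup\Delta$ is realizable for some alternative $\Delta$. For
$(\exists)$, send the fresh labels to the worlds supplied by $(\star)$. For
$(\forall)$, the head is false and the guard is true, so by $(\star)$ some
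$\bar\beta_i$ is true. The rules (Refl), (Tran), (Eq), (CD), (Pers), and (Root)
express reflexivity, transitivity, antisymmetry, the definition of $\perp$,
property (P), and the choice of $\rho(r)$. The rule (Cl) cannot apply.

By induction, no refutable set is realizable. But if $\phi$ fails at $w$, then
$x\mapsto w$ realizes $\{\sF\phi:x\}$.
\end{proof}

\begin{definition}[Saturation]
A set of statements is \emph{saturated} if it includes an alternative of every
rule instance whose premises it contains. For $(\exists)$, this means that it
includes $G\cup B$ for some labels $y,z$. For (Cl), it means that it never
contains both $\gamma$ and $\bar\gamma$. \fillBox
\end{definition}

\begin{lemma}[Extension]\label{lem:ext}
Every finite irrefutable set $\Gamma_0$ is contained in a saturated set.
\end{lemma}

\begin{proof}
List the rule instances so that each occurs infinitely often, naming an instance
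of $(\exists)$ by its premise alone. Let $\Gamma_n$ be finite and irrefutable.
If it contains the premises of the $n$th instance, apply that instance, choosing
fresh labels if needed. By Definition~\ref{def:proof}, some alternative $\Delta$
leaves $\Gamma_{n+1}=\Gamma_n\cup\Delta$ irrefutable. Otherwise, put
$\Gamma_{n+1}=\Gamma_n$. Premises that lie in $\bigcup_n\Gamma_n$ lie in all but
finitely many $\Gamma_n$, so this union is saturated.
\end{proof}

\begin{lemma}[Model existence]\label{lem:model}
Let $\Gamma$ be a saturated set that contains a signed formula. Then some map
into some model makes all signed formulae of $\Gamma$ true. For $\TBL^r$, the
model can be taken to be a tree model.
\end{lemma}

\begin{proof}
Let $D$ be the set of labels of the signed formulae in $\Gamma$. For $x\in D$,
put
\[
\rho(x)=\{y\mid(\sT y\prec x)\in\Gamma\}.
\]
Order $W=\{\rho(x)\mid x\in D\}$ by inclusion, and let $p\in V(w)$ iff
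$(\sT p:y)\in\Gamma$ for some $y$ with $\rho(y)=w$. For $x,y\in D$, we have
\begin{equation}\label{eq:guard}
\rho(x)\subseteq\rho(y)\ \text{ iff }\ (\sT x\prec y)\in\Gamma,
\qquad
\rho(x)\perp\rho(y)\ \text{ iff }\ (\sT x\parallel y)\subseteq\Gamma .
\end{equation}
The two directions of the first equivalence are (Refl) and (Tran). Given the
first, the two directions of the second are (CD) and (Cl). Thus \emph{a guard
with labels in $D$ is true iff it is included in $\Gamma$}. Read through
\eqref{eq:guard}, the rule (Pers) says that $W$ satisfies (P), and (Root), if
present, says that $\rho(r)$ is a root.

We show that each signed formula in $\Gamma$ is true, by induction on its
formula. It is either atomic, a head, or the reverse of a head.
\begin{itemize}
\item[--] If $(\sT p:x)\in\Gamma$, it is true by the definition of $V$. If
$(\sF p:x)\in\Gamma$ were false, we would have $(\sT p:y)\in\Gamma$ with
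$\rho(y)=\rho(x)$. Then \eqref{eq:guard} and (Eq) would give
$(\sT p:x)\in\Gamma$, contrary to (Cl).
\item[--] If a head $\alpha$ is in $\Gamma$, then $(\exists)$ gives
$G\cup B\subseteq\Gamma$ for some $y,z\in D$. The guard is true by
\eqref{eq:guard} and the body by induction, so $\alpha$ is true by $(\star)$.
\item[--] Let $\bar\alpha\in\Gamma$, and suppose that the head $\alpha$ is true.
Since $\rho$ maps $D$ onto $W$, $(\star)$ gives $y,z\in D$ that make $G$ and $B$
true. Then $G\subseteq\Gamma$ by \eqref{eq:guard}, so $(\forall)$ puts some
$\bar\beta_i$ in $\Gamma$. By induction $\bar\beta_i$ is true, which contradicts
the truth of $B$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\phi$ be any formula.
\begin{enumerate}
\item If $\phi$ is forest-valid, then $\vdash\phi$.
\item If $\phi$ is valid, then $\vdash_r\phi$.
\item If $\phi$ is valid and $\wand$-free, then $\vdash\phi$.
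\end{enumerate}
\end{theorem}

\begin{proof}
If $\{\sF\phi:x\}$ is irrefutable, Lemmas~\ref{lem:ext} and~\ref{lem:model} give
a model in which $\phi$ fails at $\rho(x)$, and for $\TBL^r$ this is a tree
model. This proves the first two claims. The third follows from the first
and~\eqref{eq:cone}.
\end{proof}

The restriction in the third claim cannot be dropped.

\begin{proposition}\label{prop:root}
Let $\lambda=\top\wand\bot$. The formula $(\top\wand\neg\lambda)\to\lambda$ is
valid but has no $\TBL$-proof.
\end{proposition}

\begin{proof}
The formula $\lambda$ fails at $w$ iff $R(v,w,u)$ for some $u,v$. In a tree
model, nothing is separated from the root $o$, so $o\Vdash\lambda$. If
$w\nVdash\lambda$, then $w\perp u$ for some $u$, and $R(o,w,u)$ shows that
$w\nVdash\top\wand\neg\lambda$. This proves validity.

Now take the forest on distinct worlds $a_n,b_n$ $(n\ge0)$ whose order is
generated by $a_{n+1}<a_n$ and $a_{n+1}<b_n$. Since $R(a_{n+1},a_n,b_n)$ and
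$R(a_{n+1},b_n,a_n)$, the formula $\lambda$ fails everywhere, and so
$\top\wand\neg\lambda$ holds everywhere. By Theorem~\ref{thm:sound}, the
implication is unprovable.
\end{proof}

\section{Finite Representations and Decidability}\label{sec:dec}

In this section, all formulae are $\wand$-free and (P) is assumed. A
\emph{backlink} in a finite tree \cite[Section~6]{GLMP} is an edge from a node to
itself or to one of its predecessors. It is unfolded by repeatedly attaching a
copy of the subtree at its target as a new child of its source. Every world of
the unfolding has finitely many predecessors, and this is too restrictive.

\begin{example}\label{ex:limit}
The formula
\[
\theta=\neg(\top*\top)\wedge\neg p\wedge\Diamond\Box p\wedge
\Box\bigl(\neg p\to\Diamond(p\wedge\Diamond\neg p)\bigr)
\]
holds at $0$ in the chain $\omega+1$, with $p$ false exactly at the even natural
numbers. Conversely, suppose that $w\Vdash\theta$. Then $\up w$ is a chain that
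contains a world $v\Vdash\Box p$ and an infinite ascending sequence of
$\neg p$-worlds, all of which must lie below $v$. So $\neg\theta$ is not valid,
yet no finite model with backlinks refutes it. This is the familiar difference
between $S4.3$ and the modal logic of discrete time \cite{DL,Bull}. \fillBox
\end{example}

Fix a finite set $\Sigma$ of formulae that is closed under subformulae and
contains $\neg\psi$ whenever it contains $\Box\psi$. Any finite set of formulae
extends to such a set: add all subformulae and their negations.

\begin{definition}[Profile]\label{def:profile}
A \emph{coloured forest} is a possibly empty forest in which each world $w$ has
a \emph{colour} $t(w)\subseteq\Sigma$. Its valuation is $V(w)=t(w)\cap P$. The
\emph{profile} of a set $U$ of worlds is $\pi(U)=(X_U,Y_U)$, where
\[
X_U=\bigcup_{u\in U}t(u),\qquad
Y_U=\bigcup_{u,v\in U,\ u\perp v}t(u)\times t(v).
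\]
A colour $a$ \emph{fits} $(X,Y)$ if the following hold whenever the formula on
the left is in $\Sigma$:
\[
\begin{array}{lcl@{\qquad}lcl}
\neg\psi\in a &\text{iff}& \psi\notin a, &
\psi\wedge\chi\in a &\text{iff}& \psi,\chi\in a,\\
\Box\psi\in a &\text{iff}& \neg\psi\notin X, &
\psi*\chi\in a &\text{iff}& (\psi,\chi)\in Y.
\end{array}
\]
A coloured forest is \emph{correct} if $t(w)$ fits $\pi(\up w)$ for every $w$.
\fillBox
\end{definition}

These four conditions are the satisfaction clauses. By induction on formulae, a
coloured forest is therefore correct iff
$t(w)=\{\psi\in\Sigma\mid w\Vdash\psi\}$ for every $w$. In particular, colouring
a model by the formulae true at its worlds gives a correct coloured forest.

\begin{definition}[Regular forest]
Let $H,L$ be coloured forests and let $\vec a=a_0,\dots,a_{m-1}$ be a non-empty
list of colours.
\begin{itemize}
\item[--] $H+L$ is the disjoint union of $H$ and $L$.
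\item[--] $\comb(\vec a;H,L)$ has a chain $c_0<c_1<\cdots$ as its \emph{core}.
A separate copy of $H$ is attached above each $c_n$, and one copy of $L$ is
placed above the whole chain.
\item[--] $\bush(\vec a;H)$ has the infinite binary tree as its core. A separate
copy of $H$ is attached above each core world.
\end{itemize}
A core world of depth $n$ has colour $a_{n\bmod m}$, and there are no
comparabilities beyond those generated by the description. A coloured forest is
\emph{regular} if it is built from the empty forest by finitely many of these
operations. It is thus represented by a finite term. \fillBox
\end{definition}

In each case the predecessors of a world form a chain, so the result is a
forest. Write $X\bowtie X'$ for $(X\times X')\cup(X'\times X)$, and put
$A=a_0\cup\dots\cup a_{m-1}$.

\begin{lemma}\label{lem:ops}
The operations act on profiles as follows:
\begin{align*}
\pi(H+L)&=\bigl(X_H\cup X_L,\ Y_H\cup Y_L\cup(X_H\bowtie X_L)\bigr),\\
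\pi(\comb(\vec a;H,L))&=\bigl(X,\ Y_L\cup(X_H\bowtie X)\bigr),
   \quad\text{where } X=A\cup X_H\cup X_L,\\
\pi(\bush(\vec a;H))&=(X,\ X\times X),
   \quad\text{where } X=A\cup X_H .
\end{align*}
A sum is correct iff both summands are. A comb or bush is correct iff its
argument forests are correct and every $a_i$ fits its profile.
\end{lemma}

\begin{proof}
The claims about sums are immediate. In a comb or bush, we show that the cone of
every core world has the displayed profile. The colours in such a cone have
union $X$. In a comb, a separated pair either lies in $L$ or has a member in a
copy of $H$, and the copy of $H$ at $c_n$ is separated from all of $\up c_{n+1}$.
This gives $Y_L\cup(X_H\bowtie X)$. In a bush, the two core children of a core
world have mutually separated cones, which gives $X\times X$. The cone of any
world outside the core stays within its copy of $H$ or $L$, so the criterion for
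correctness follows.
\end{proof}

\begin{theorem}[Finite representation]\label{thm:rep}
Let $\Sigma$ be a set of $\wand$-free formulae as above, and let $w$ be a world
of a correct coloured forest. There is a correct regular tree with profile
$\pi(\up w)$ whose root has colour $t(w)$. In particular, its root satisfies the
same formulae of $\Sigma$ as $w$.
\end{theorem}

\begin{proof}
Let $\pi(\up w)=(X,Y)$. We argue by induction on $|X|+|Y|$. Put
\[
C=\{c\ge w\mid\pi(\up c)=(X,Y)\}.
\]
Profiles of cones can only shrink as we go up. Hence $C$ is downward closed in
$\up w$, and the cone of each world in $\up w\setminus C$ has a strictly smaller
profile.

For every upward closed $U\subseteq\up w\setminus C$, there is a correct regular
forest $[U]$ with profile $\pi(U)$. Indeed, choose a finite subset of $U$ that
contains witnesses for all members of $X_U$ and $Y_U$, and let $u_1,\dots,u_k$
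be its minimal elements. The union of the cones $\up u_i$ lies between this
subset and $U$, so it has profile $\pi(U)$. By (P), it is the sum of these cones.
Replace each cone by the tree given by induction, and use Lemma~\ref{lem:ops}.
If $U$ is empty, so is $[U]$.

Let $\vec a$ list the colours that occur in $C$, starting with $t(w)$. They all
fit $(X,Y)$. By Lemma~\ref{lem:ops}, it suffices to find a comb or bush with list
$\vec a$, correct regular arguments, and profile $(X,Y)$.

\emph{Case 1: $C$ contains two separated worlds.} Their cones are mutually
separated by (P), and the colours in each have union $X$. So $Y=X\times X$, and
$\bush(\vec a;[\up w\setminus C])$ has profile $(X,Y)$.

\emph{Case 2: $C$ is a chain.} Put
\[
H=\{u\ge w\mid u\perp c\text{ for some }c\in C\},\qquad
L=\{u\mid u>c\text{ for all }c\in C\}.
\]
Both sets are upward closed, $H$ by (P). Since $C$ is a chain and is downward
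closed in $\up w$, the cone $\up w$ is the disjoint union of the sets $C$, $H$,
and $L$. Thus $X=A\cup X_H\cup X_L$. A separated pair in $\up w$ with no member
in $H$ lies in $L$, so $Y\subseteq Y_L\cup(X_H\bowtie X)$. Conversely, by (P),
each $u\in H$ is separated from the whole cone of some $c\in C$, and the colours
in that cone have union $X$. So $Y=Y_L\cup(X_H\bowtie X)$, and
$\comb(\vec a;[H],[L])$ has profile $(X,Y)$.
\end{proof}

\begin{corollary}[Decidability]
Validity of $\wand$-free formulae on tree models is decidable.
\end{corollary}

\begin{proof}
Given $\phi$, choose $\Sigma$ with $\neg\phi\in\Sigma$. By
Theorem~\ref{thm:rep} and~\eqref{eq:cone}, $\phi$ is not valid iff
$\neg\phi\in X$ for the profile $(X,Y)$ of some correct regular forest. By
Lemma~\ref{lem:ops}, these profiles form the least set that contains
$(\emptyset,\emptyset)$ and is closed under the three displayed operations, where
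a comb or bush is allowed only if every $a_i$ fits the result. Only the set of
entries of $\vec a$ matters, and there are finitely many sets of colours and
finitely many profiles. The least set can therefore be computed by iteration.
\end{proof}

In \cite{GLMP}, `satisfiable' is defined to mean true at \emph{every} world of
some tree model. With that meaning, the backlink lemma \cite[Lemma~27]{GLMP} does
hold, although Example~\ref{ex:limit} shows that it fails for truth at a single
world, which is what the decision procedure there needs.

\begin{corollary}
A $\wand$-free formula that is true at every world of some tree model is true at
every world of the unfolding of some finite model with backlinks.
\end{corollary}

\begin{proof}
Choose $\Sigma$ to contain the formula, and choose $w$ so that $|X|+|Y|$ is
least. In the proof of Theorem~\ref{thm:rep} we then have $C=\up w$, so we obtain
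$\comb(\vec a;\emptyset,\emptyset)$ or $\bush(\vec a;\emptyset)$, with the
formula in every colour. The first is the unfolding of a path of $m$ nodes with a
backlink from the last to the first. The second is the unfolding of a complete
binary tree of $m$ levels with two backlinks from each leaf to the root.
\end{proof}

\end{document}
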